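# Test Functions in Existence Theorems for Optimal Control: Weak Forms Which Admit Arbitrary Carathéodory Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesari's existence theory for weak optimal solutions allows a general space of test functions, and it allows first-order terms with arbitrary Carathéodory coefficients. We determine when the two can be combined, for test spaces defined by a differential system with constant coefficients in a bounded convex domain. The closure property holds for all such coefficients if and only if the system is a finite intersection of ridge systems. For every system, we compute the equation which survives in the limit. For homogeneous systems, and under Cesari's convexity conditions, norm bounds alone always yield a minimum if and only if the system is a finite intersection of systems elliptic along subspaces.

**Key Words.** Existence theorems, weak solutions, closed operators, convergence in measure, systems with constant coefficients, Lebesgue decomposition.

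## 1. Introduction

Theorem 3.1 of Cesari (Ref. 1) treats state equations in weak form with a general space $W$ of test functions. Example 4.5 of that paper uses the fact that $x\mapsto A(t,x)\nabla x$ has the closure property for every Carathéodory coefficient $A$, with no growth or integrability assumption (Ref. 2, statement 9.2). There, however, this operator is tested against all smooth functions of compact support. We ask how far $W$ can be reduced. We ask also for which $W$ the weak compactness of the right-hand sides, assumed in the same theorem, can be replaced by a bound in $L_1$.

Both questions reduce easily to questions on convergence in measure in the annihilator $K$ of $W$ (Theorem 3.1). Our main results concern the case where $K$ is the solution space of a system with constant coefficients in a bounded convex domain. Theorem 3.2 computes the closure in measure of $K$ for every such system. Theorem 3.3 determines the homogeneous systems for which the unit ball of $K$ is closed in measure. They are exactly those for which the absolutely continuous part of every measure solution is a solution. Boundary terms are not considered.

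Closedness in measure as a substitute for compactness goes back to Bukhvalov and Lozanovskii (Ref. 3). For its connection with the Lebesgue decomposition on compact groups, see Godefroy (Ref. 4).

For differential systems, the closest results known to us are Alberti's Lusin theorem for gradients (Ref. 5) and its extensions by Arroyo-Rabasa (Ref. 6) and by De Masi and Gasparetto (Ref. 7). The last paper treats kernels. It settles the case of a single first-order equation and gives a sufficient condition for first-order systems. Where it applies, it gives more than density in measure, but it requires compactly supported solutions.

In the opposite direction, Austin (Ref. 8) characterized sums of functions invariant under closed subgroups of a compact Abelian group by difference equations, so that these sums form a set closed in measure. Example 6.3 shows that difference equations do not suffice in our setting. We know of no earlier classification of general systems for either property.

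## 2. Problem of Optimization and Spaces of Test Functions

Let $G$ be a bounded convex open subset of $E^\nu$, with points $t=(t_1,\dots,t_\nu)$. Fix $1<p<\infty$, and write $L_1=(L_1(G))^r$. Let $W$ be a linear subspace of $(L_\infty(G))^r$, and put

$$K=\Big\{g\in L_1\ \Big|\ \int_G g\cdot w\,dt=0\ \text{ for all } w\in W\Big\}.$$

By $\overline K$ we denote the set of functions in $L_1$ which are limits in measure of elements of $K$.

A *Carathéodory coefficient* is a family of linear maps $A(t,y):E^{s\nu}\to E^r$, measurable in $t\in G$, and continuous in $y\in E^s$ for almost all $t$. We put

$$\mathcal Nx=A(t,x)\nabla x,\qquad S=\{x\in (W^1_p(G))^s\mid \mathcal Nx\in L_1\}.$$

The problem is to minimize

$$I[x,u]=\int_G f_0(t,x(t),u(t))\,dt \tag{1}$$

over $x\in S$ and measurable controls $u(t)\in U(t,x(t))$, with values in a Euclidean space, subject to

$$\int_G \mathcal Nx\cdot w\,dt=\int_G f(t,x,u)\cdot w\,dt\qquad\text{for all } w\in W. \tag{2}$$

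Let $\Omega_R$ be the class of such pairs for which the integrand in (1) is integrable and

$$\|x\|_{W^1_p}\le R,\qquad \|\mathcal Nx\|_1\le R,\qquad \|f(t,x,u)\|_1\le R. \tag{3}$$

**Conditions on the Data.** We call $f_0,f,U$ *standard* if they satisfy the following conditions of Ref. 1.

(C) Over compact subsets of $G$ of measure arbitrarily close to $|G|$, the set $\{(t,y,u)\mid u\in U(t,y)\}$ is closed and $f_0,f$ are continuous on it.

($\alpha$) $f_0\ge-\psi(t)$ for some $\psi\in L_1(G)$.

(Q) For almost all $t$ and all $y$, the sets $\tilde Q(t,y)=\{(z^0,z)\mid z^0\ge f_0(t,y,u),\ z=f(t,y,u),\ u\in U(t,y)\}$ satisfy

$$\tilde Q(t,y)=\bigcap_{\epsilon>0}\operatorname{cl\,co}\bigcup_{|y'-y|\le\epsilon}\tilde Q(t,y').$$

For standard data, Cesari's lower closure theorem (Ref. 9) reads as follows. On a measurable set $H\subset G$, let $y_k\to y$ in measure, $u_k\in U(t,y_k)$, $f(t,y_k,u_k)\to z$ weakly in $L_1$, and $a=\liminf\int_Hf_0(t,y_k,u_k)\,dt<\infty$. Then some measurable $u\in U(t,y)$ satisfies $z=f(t,y,u)$ and $\int_Hf_0(t,y,u)\,dt\le a$.

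We also use two forms of the biting lemma (Ref. 10, Chapter 2). A bounded sequence in $L_1$ has a subsequence $z_k$ such that $\min(|z_k|,\Lambda_k)$ is equi-integrable for some $\Lambda_k\to\infty$. It has a subsequence converging weakly on each of an increasing sequence of sets $G_i$ with $|G\setminus G_i|\to0$.

**Properties (UC) and (UE).** We say that $W$ has the *universal closure property* (UC) if the following holds for every $s$ and every Carathéodory coefficient. If $x_k,x\in S$, $x_k\to x$ weakly in $W^1_p$, $z_k\to z$ weakly in $L_1$, and $\mathcal Nx_k-z_k\in K$, then $\mathcal Nx-z\in K$. The case $K=\{0\}$ is the one used in Ref. 1.

We say that $W$ has the *universal existence property* (UE) if, for every $s$, every Carathéodory coefficient, and all standard data, $I$ has an absolute minimum in each nonempty class $\Omega_R$.

**Differential Test Spaces.** Let $\mathcal P=\mathbb C[\zeta_1,\dots,\zeta_\nu]$. A row $m\in\mathcal P^r$ acts by $m(\partial)g=\sum m_i(\partial)g_i$. A *solution* of a submodule $M\subset\mathcal P^r$ is a distribution annihilated by all its rows. Let $K(M)$ be the space of complex solutions in $L_1$.

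Suppose that $M$ is generated by finitely many real rows $m$, and that $W$ is spanned by the corresponding fields $m(-\partial)\varphi$, $\varphi\in C_0^\infty(G)$. We then say that $W$ is *defined by* $M$. In this case $K(M)=K+\mathrm iK$, so that $K$ and $K(M)$ have the same closure properties.

Let $V(M)\subset\mathbb C^\nu$ be the zero set of the ideal $\{\phi\mid\phi\mathcal P^r\subset M\}$. Products such as $\zeta\cdot t$ are bilinear. We use three known facts (Ref. 11, Sections 7.6–7.7, and Ref. 12). The first two belong to the theory of Ehrenpreis, Malgrange, and Palamodov, and hold in any convex open set.

(F1) If $M=\bigcap M_j$ is a finite intersection, every smooth solution of $M$ is a sum of smooth solutions of the $M_j$.

(F2) If $M$ is primary, there are finitely many vector polynomials $b_i$ such that the functions $b_i(t,\zeta)e^{\zeta\cdot t}$, $\zeta\in V(M)$, are solutions and span a dense subspace of the smooth solutions.

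(F3) Fix $\xi\in\mathbb C^\nu$. If $m(\partial)$ annihilates all solutions $a(t)e^{\xi\cdot t}$ of $M$ with $a$ polynomial, then $\phi m\in M$ for some $\phi\in\mathcal P$ with $\phi(\xi)\neq0$.

Fact (F3) is Macaulay duality combined with Krull's intersection theorem. It implies that a row annihilating all exponential polynomial solutions belongs to $M$. By mollification, (F1), and (F2), every element of $K(M)$ is a limit in $L_{1,\mathrm{loc}}(G)$ of exponential polynomial solutions.

**Ridge Modules and Elliptic Modules.** For a real subspace $L\subset E^\nu$, let $\mathcal P_L$ be the algebra generated by the constants and the forms $v\cdot\zeta$, $v\in L$. We say that $M$ *acts along* $L$ if it is generated by $M\cap\mathcal P_L^r$. The product of a smooth solution with a bounded Borel function invariant under translations by $L$ is then a solution.

A module acting along $L$ is a *ridge module* if there are $\zeta_0\in\mathbb C^\nu$ and $d\ge1$ with

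$$(v\cdot(\zeta-\zeta_0))^d\,\mathcal P^r\subset M\qquad\text{for all } v\in L. \tag{4}$$

For a smooth solution $g$, the function $e^{-\zeta_0\cdot t}g$ is then a polynomial of degree less than $d$ on each plane parallel to $L$.

A module acting along $L$ is *elliptic along* $L$ if $\phi\mathcal P^r\subset M$ for some homogeneous $\phi\in\mathcal P_L$ without zeros in $L\setminus\{0\}$. For $L=\{0\}$, both of these additional requirements are void.

## 3. Closure and Existence Theorems

**Theorem 3.1.** *Reduction to Convergence in Measure.* Let $W$ be any subspace of $(L_\infty(G))^r$.

(a) The residuals $\mathcal Nx-z$ which can occur under the hypotheses of (UC) are exactly the elements of $\overline K$. Thus (UC) holds if and only if $\overline K=K$.

(b) Property (UE) holds if and only if the unit ball of $K$ is closed in measure. Otherwise, there is a problem without minimum with $s=1$ and $f=0$, and another with $A=0$.

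**Theorem 3.2.** *Closure Theorem.* Let $M$ be any proper submodule of $\mathcal P^r$, with primary decomposition $M=\bigcap M_j$. Put

$$L_j=\{v\in E^\nu\mid v\cdot\zeta\text{ is constant on }V(M_j)\},\qquad M_j^\flat=\mathcal P\,(M_j\cap\mathcal P_{L_j}^r),\qquad M^\flat=\bigcap M_j^\flat.$$

Then

$$\overline{K(M)}=K(M^\flat). \tag{5}$$

Moreover:

(a) $\overline{K(M)}=K(M)$ if and only if $M$ is a finite intersection of ridge modules.

(b) $\overline{K(M)}\ne L_1$ if and only if, for some $c\in\mathbb C^r\setminus\{0\}$, all solutions satisfy one equation

$$\prod_i(v_i\cdot\nabla-\lambda_i)\,(c\cdot g)=0,\qquad v_i\in E^\nu\setminus\{0\},\quad\lambda_i\in\mathbb C. \tag{6}$$

**Theorem 3.3.** *Existence Theorem.* Let $M$ be a proper submodule generated by homogeneous rows, the entries of each row having a common degree. The following are equivalent.

(i) The unit ball of $K(M)$ is closed in measure.

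(ii) The absolutely continuous part of every finite vector measure on $G$ which solves $M$ also solves $M$.

(iii) $M$ is a finite intersection of modules, each elliptic along some subspace.

**Remark 3.1.** Let $W$ be defined by $M$. By Theorem 3.1, the condition in Theorem 3.2(a) is necessary and sufficient for (UC). For homogeneous $M$, condition (iii) is necessary and sufficient for (UE). The part of Eq. (2) which always passes to the limit is exactly the part expressed by $M^\flat$. If no relation (6) holds, the residual can be any integrable field.

**Remark 3.2.** The implication from (iii) to (i) does not need homogeneity. We do not characterize (i) for inhomogeneous systems.

**Proof of Theorem 3.1.** Let $x_k\to x$ weakly in $W^1_p$, let $z_k$ be bounded in $L_1$, and let $\mathcal Nx_k-z_k\in K$. For a subsequence, $x_k\to x$ a.e. By Egorov's theorem and the biting lemma, we may assume that there are increasing sets $G_i$, with $|G\setminus G_i|\to0$, on each of which $A(t,x)$ is bounded, $A(t,x_k)\to A(t,x)$ uniformly, and $z_k\to z$ weakly.

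Then $\mathcal Nx_k\to\mathcal Nx$ weakly in $L_1$ on each $G_i$. By Mazur's lemma, some convex combination $g_i\in K$ of the functions $\mathcal Nx_k-z_k$ is within $1/i$ of $\mathcal Nx-z$ in $L_1(G_i)$. Thus $g_i\to\mathcal Nx-z$ in measure. In particular, all residuals in (a) lie in $\overline K$.

Suppose that the unit ball of $K$ is closed in measure. Apply the preceding argument to a minimizing sequence in $\Omega_R$, with $z_k=f(t,x_k,u_k)$. The bounds (3) pass to $x$, $\mathcal Nx$, $z$, and $\|g_i\|_1\le2R$. Hence $x\in S$ and $\mathcal Nx-z\in K$. The lower closure theorem, applied on each set $G_i\setminus G_{i-1}$, gives a control $u$ with $z=f(t,x,u)$. Since $f_0+\psi\ge0$, Fatou's lemma for series gives $I[x,u]\le\liminf I[x_k,u_k]$. This proves (UE).

Conversely, let $g_k\in K$ converge a.e. to $g\in L_1$. Define $\Phi(t,\tau)$ to be $g(t)$ for $\tau\le0$, $g_k(t)$ for $\tau=1/k$, $g_1(t)$ for $\tau\ge1$, and affine in $\tau$ on the remaining intervals. It is a Carathéodory function. Take $s=1$ and

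$$\mathcal Nx=\Phi(t,x-t_1)\,\partial x/\partial t_1,\qquad x_k=t_1+1/k,\qquad x=t_1,\qquad z_k=0.$$

Then $\mathcal Nx_k=g_k$ and $\mathcal Nx=g$, which completes (a).

Assume in addition that $g_k$ is bounded in $L_1$ and $g\notin K$. With this $\mathcal N$, take $U=\{0\}$, $f=0$, $f_0=|y-t_1|$, and $R$ large. The infimum is zero, and it could be attained only at the inadmissible state $t_1$.

For the second problem take

$$A=0,\qquad U=E^r,\qquad f=u+g(t),\qquad f_0=|u|\big/\big(1+\sup_k|g_k(t)-g(t)|\big).$$

The controls $g_k-g$ are admissible, and their costs tend to zero by dominated convergence. The control $u=0$ is not admissible. In both problems the data are standard. ∎

## 4. Correction of Solutions on Small Sets

Here we prove the sufficiency statements. We replace the values of a solution on an exceptional set by combinations of its values elsewhere, so that the result is again a solution. The use of random translations for such a repair is borrowed from the self-correction of Blum, Luby, and Rubinfeld (Ref. 13). The additional difficulty is that the exceptional set may contain whole planes of several dimensions.

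Let $M=\bigcap M_j$ be a finite intersection, where $M_j$ acts along $L_j$. A *global solution* is a locally bounded Borel solution in $E^\nu$.

List the distinct sums of subfamilies of the $L_j$ as $Y_1=\{0\},Y_2,\dots,Y_l$, in order of nondecreasing dimension. If $Z$ is one of these sums, comparison of dimensions gives

$$n\ge i,\quad Z\not\subset Y_i\qquad\Longrightarrow\qquad Y_n+Z=Y_{n'}\ \text{ with } n'>i. \tag{7}$$

For $L_j\ne\{0\}$, let $\rho_j$ be a compactly supported complex measure on $L_j$ such that $\rho_j*g=g$ for all smooth global solutions of $M_j$. These measures will be chosen below. Put

$$D_i=\prod_{j:\ L_j\not\subset Y_i}(1-\rho_j*\,).$$

**Lemma 4.1.** If $g$ is a global solution of $M$ and $B$ is a $Y_i$-invariant Borel set, then $g-1_BD_ig$ is a global solution of $M$.

**Proof.** The operation is continuous in $L_{1,\mathrm{loc}}$, so we may assume $g$ smooth. Write $g=\sum g_j$ by (F1). If $L_j\not\subset Y_i$, then $D_ig_j=0$. If $L_j\subset Y_i$, then $1_B$ is $L_j$-invariant, and $1_BD_ig_j$ solves $M_j$. ∎

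For a Borel function $F\ge0$ on $E^\nu$, put $F_Y(t)=\int_YF(t+v)\,dv$, with $F_{\{0\}}=F$. By Fubini's theorem,

$$\int_GF_Y\,dt\le C\|F\|_1. \tag{8}$$

If $\rho$ is a measure on $Z$ with density bounded by $\beta$ and support in a fixed ball, then

$$|\rho|*F_Y\le C\beta F_{Y+Z}. \tag{9}$$

Indeed, write $Z=(Z\cap Y)\oplus Z'$. The integration over $Z\cap Y$ contributes a constant factor, and addition maps $Y\times Z'$ isomorphically onto $Y+Z$.

**Lemma 4.2.** If each $M_j$ is elliptic along $L_j$, then the unit ball of $K(M)$ is closed in measure.

**Proof.** Let $g_k\in K(M)$ be bounded in $L_1$ and converge in measure to $g$. By Fatou's lemma, we need only show that $g$ is a solution near each point. Around such a point take concentric balls $H_0\supset\dots\supset H_l$, with $\operatorname{cl}H_0\subset G$ and radii decreasing in steps of $\sigma>0$. By approximation on $H_0$, we may assume that the $g_k$ are smooth global solutions.

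The elliptic operator $\phi_j(\partial)$ on $L_j$ has a fundamental solution $\Phi_j$ which is smooth off the origin. With a cutoff $\chi$ equal to one near the origin, take

$$\rho_j=\delta_0-\phi_j(\partial)(\chi\Phi_j)\in C_0^\infty(L_j).$$

The operator $1-D_i$ is a signed sum of convolutions with products $\rho$ of distinct $\rho_j$. Each such $\rho$ has a bounded density on a sum $Z\not\subset Y_i$. We choose the cutoffs so that all these $\rho$ are supported in $|t|<\sigma$.

Put $F^k=|g_k|1_{H_0}$. We claim that, for $i=0,\dots,l$ and along a subsequence, there are global solutions $g_k^i$ converging in measure to $g$ in $H_i$, and equi-integrable functions $e_k^i$, such that

$$|g^i_k|\le e^i_k+C\sum_{n>i}F^k_{Y_n}\qquad\text{in }H_i, \tag{10}$$

with $C$ independent of $k$. For $i=0$, take $g^0_k=g_k$.

Assume the claim for $i-1$. By (8) and the biting lemma, we may assume that $\min(F^k_{Y_i},\Lambda_k)$ is equi-integrable in $G$, with $\Lambda_k\to\infty$. The sets $B_k=\{F^k_{Y_i}>\Lambda_k\}$ are $Y_i$-invariant, and $|B_k\cap G|\to0$. By Lemma 4.1,

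$$g^i_k=g^{i-1}_k-1_{B_k}D_ig^{i-1}_k$$

is a global solution, and it converges to $g$ in measure.

Off $B_k$ the function is unchanged, and the term $F^k_{Y_i}$ in its bound can be absorbed in $e_k^i$. On $B_k$ we have $|g^i_k|\le\sum_\rho|\rho|*|g^{i-1}_k|$. Convolution preserves equi-integrability, and (7), (9) bound the other terms as required. This proves (10).

For $i=l$, the sum in (10) is empty. By Vitali's theorem $g^l_k\to g$ in $L_1(H_l)$, so $g$ is a solution in $H_l$. ∎

**Lemma 4.3.** If each $M_j$ is a ridge module along $L_j$, then $\overline{K(M)}=K(M)$.

**Proof.** Let (4) hold for $M_j$ with the point $\zeta^j$ and a common $d$. Constants depend only on $G$ and on these data. Put $\gamma=1/(4\nu^2)$.

(a) *One step.* We show that there are $C_0\ge1$ and $0<\delta_*<1/2$ with the following property. Let $H\subset G$ be a ball, and let $X\subset H$ be a Borel set with $|X|\le\delta$, where $0<\delta\le\delta_*$. Let $g$ be a global solution with $|g|\le\omega^*$ in $H$ and $|g|\le\omega$ in $H\setminus X$. Let $H'$ be the concentric ball with radius smaller by $C_0\delta^\gamma$. Then there are a global solution $g'$ and a Borel set $X'\subset H'$ such that

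$$\begin{gathered}|X'|\le\delta^2,\qquad |\{t\in G\mid g'\ne g\}|\le C_0\delta^{1/2},\\ |g'|\le C_0\omega^*\ \text{ in }H',\qquad |g'|\le C_0\omega\ \text{ in }H'\setminus X'.\end{gathered} \tag{11}$$

Put $\theta=\delta^{1/(2\nu)}$, $\sigma=\delta^\gamma$, and $\eta=\theta\sigma^{-\nu}=\delta^{1/(4\nu)}$. With $F=1_X$, define

$$B_i=\{t\in E^\nu\mid F_{Y_i}(t)\ge\theta^{\dim Y_i}\},\qquad B=\bigcup B_i.$$

Then $B_1=X$, each $B_i$ is $Y_i$-invariant, and $|B\cap G|\le C\delta^{1/2}$ by (8).

Choose $a_j$ independently and uniformly in the ball of radius $\sigma$ of $L_j$. With $\tau_ag=g(\cdot+a)$, define $\rho_j$ by

$$1-\rho_j*\,=(1-e^{-\zeta^j\cdot a_j}\tau_{a_j})^d.$$

By (4), this operator annihilates the smooth solutions of $M_j$. Thus $T_ig=g-1_{B_i}D_ig$ maps global solutions of $M$ to global solutions. On $B_i$,

$$T_ig(t)=\sum_{\kappa\ne0}c_\kappa\, g(t+a_\kappa),\qquad a_\kappa=\sum_{j:\ L_j\not\subset Y_i}\kappa_ja_j,\qquad 0\le\kappa_j\le d,$$

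where $|c_\kappa|\le C_1$ and $C_1\ge1$. Each $a_\kappa$ has a density at most $C\sigma^{-\nu}$ on the subspace $Z=\sum_{\kappa_j\ne0}L_j$, and $Z\not\subset Y_i$. If $Y_n+Z=Y_{n'}$, then

$$\operatorname{Prob}(t+a_\kappa\in B_n)\le1_{B_{n'}}(t)+C\eta. \tag{12}$$

For $n'=n$ this follows from invariance. For $n'\ne n$ and $t\notin B_{n'}$, estimate (9) bounds the probability by $C\sigma^{-\nu}\theta^{-\dim Y_n}F_{Y_{n'}}(t)\le C\sigma^{-\nu}\theta$.

Define a positive linear operator $P_i$ by $P_i\varphi=\varphi$ off $B_i$, and $P_i\varphi=C_1\sum_{\kappa\neq0}\varphi(\cdot+a_\kappa)$ on $B_i$. Then $|T_ig|\le P_i|g|$. Let $\bar P_i$ be its mean value. Put $\chi_i=\sum_{n\ge i}1_{B_n}$, so that $\chi_{l+1}=0$. By (7) and (12),

$$\bar P_i\chi_i\le C\chi_{i+1}+C\eta1_B,\qquad \bar P_i1_B\le C1_B.$$

Since $1_B\le\chi_1$, it follows that

$$\bar P_l\cdots\bar P_1\,1_B\le C\eta\,1_B. \tag{13}$$

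Apply the cycle $T_l\cdots T_1$ to $g$ exactly $12\nu$ times. Keep the sets $B_i$ fixed, and use new independent vectors $a_j$ in every factor. Call the result $g'$, and let $\Pi$ be the corresponding product of the $P_i$. By independence and (13), the mean value of $\Pi1_X(t)$ is at most $(C\eta)^{12\nu}=C'\delta^3$.

The nonzero values of $\Pi1_X$ are at least one. Hence, for $\delta_*$ small, some choice of the vectors makes the set $X'=\{t\in H'\mid\Pi1_X\ne0\}$ of measure at most $\delta^2$. For $C_0$ large, the values of $g'$ in $H'$ involve only values of $g$ in $H$, and $\Pi1\le C_0$. Thus, in $H'$, we have $|g'|\le C_0\omega^*$ and $|g'|\le C_0\omega+\omega^*\Pi1_X$. Finally, $g'=g$ off $B$. This proves (11).

(b) *Iteration.* Starting from $g_0=g$, $X_0=X$, repeated use of (a) gives $g_n,X_n$ with $|X_n|\le\delta_n=\delta^{2^n}$. All the estimates hold in a concentric ball $H''$ whose radius is smaller than that of $H$ by $C\delta^\gamma$.

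Put $\hat g_n=g_n1_{H''\setminus X_n}$. Then $|\hat g_n|\le C_0^n\omega$, and $\hat g_{n+1}=\hat g_n$ off a set of measure at most $C\delta_n^{1/2}$. Summing over $n$,

$$\|g_n-\hat g_0\|_{L_1(H'')}\le C\omega\delta^{1/2}+C_0^n\omega^*\delta_n. \tag{14}$$

The last term tends to zero as $n\to\infty$, however large $\omega^*$ may be.

(c) *Conclusion.* Let $g\in\overline{K(M)}$, and let $H$ be a ball with $\operatorname{cl}H\subset G$. For small $\epsilon$, the mollification $g^\epsilon$ is a limit in $L_1(H)$ of linear combinations of small translates of $g$. It is therefore a limit in measure in $H$ of global solutions.

Choose one which is within $\delta$ of $g^\epsilon$ off a set of measure at most $\delta$. Apply (14) with $\omega=1+\sup_H|g^\epsilon|$ and $n$ large, and let $\delta\to0$. We obtain solutions converging to $g^\epsilon$ in $L_{1,\mathrm{loc}}(H)$. Hence $g^\epsilon$ is a solution in $H$, and so is $g$. ∎

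## 5. Proofs of Theorems 3.2 and 3.3

For a variety $V\subset\mathbb C^\nu$, let $L(V)$ be the space of real $v$ such that $v\cdot\zeta$ is constant on $V$. The next lemma shows that solutions can be cut along hyperplanes by passing to a limit in measure. Its uniqueness argument is in the spirit of John (Ref. 14).

**Lemma 5.1.** Let $V$ be an irreducible variety, let $b$ be a vector polynomial, and put $g_\zeta=b(t,\zeta)e^{\zeta\cdot t}$. Let $\mathcal X$ be the closure in measure of the span of the $g_\zeta$, $\zeta\in V$, among all measurable functions on $G$. Then $h\mathcal X\subset\mathcal X$ for every $L(V)$-invariant Borel function $h$.

**Proof.** The measurable functions $h$ with $h\mathcal X\subset\mathcal X$ form an algebra $\mathcal A$, which is closed in measure. To prove $h\in\mathcal A$, it suffices to show $hg_\zeta\in\mathcal X$ for all $\zeta\in V$.

Let $Y$ be the orthogonal complement of the subspace $\{\xi\in E^\nu\mid\xi\cdot t\in\mathcal A\}$. By polynomial approximation, $\mathcal A$ contains all $Y$-invariant Borel functions. We must show that $Y\subset L(V)$. This is trivial when $V$ is a point.

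(a) Let $V$ be a curve, and suppose that $Y\not\subset L(V)$. Let $\pi$ be the orthogonal projection on $Y$, extended complex linearly. Then $\pi\zeta$ is not constant on $V$, so it has a pole on some branch at infinity. In a local parameter $\kappa$ of this branch,

$$\pi\zeta=a\kappa^{-n}+o(|\kappa|^{-n}),\qquad 0\ne a\in Y+\mathrm iY,\qquad n\ge1.$$

After a rotation of $\kappa$, we have $\xi=\operatorname{Re}a\ne0$. Put $\kappa=(z+\mathrm ic_0)^{-1/n}$ with $c_0$ large. This gives a map $z\mapsto\zeta(z)\in V$, holomorphic and of polynomial growth for $\operatorname{Im}z\ge0$, with $\pi\zeta(z)=az+o(|z|)$.

Fix a real $c$ and $\epsilon>0$, and put $\Delta=\{t\in\operatorname{cl}G\mid|\xi\cdot t-c|\ge\epsilon\}$. Consider a slice $\Delta\cap(t^0+Y)$. Since $\xi\in Y$, we may assume $\xi\cdot t^0=c$. Let $\mu$ be a vector measure on this slice which annihilates all $g_\zeta$, $\zeta\in V$. Put

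$$\Psi(z)=\int_{\xi\cdot t>c}e^{\zeta(z)\cdot(t-t^0)}b(t,\zeta(z))\cdot d\mu=-\int_{\xi\cdot t<c}e^{\zeta(z)\cdot(t-t^0)}b(t,\zeta(z))\cdot d\mu.$$

As $t-t^0\in Y$, the exponent is $z\,a\cdot(t-t^0)+o(|z|)$. Thus $\Psi$ is of exponential type in the upper half-plane. On the real axis it is $O(e^{-\epsilon|z|/2})$, by the first formula for $z<0$ and by the second for $z>0$. Such a function vanishes identically, by Carlson's theorem (Ref. 15, Section 5.8). Since $V$ is irreducible, analytic continuation gives

$$\int_{\xi\cdot t>c}g_\zeta\cdot d\mu=0\qquad\text{for all }\zeta\in V.$$

Fix $\zeta^0\in V$. By the Hahn–Banach theorem, $1_{\{\xi\cdot t>c\}}g_{\zeta^0}$ differs on the slice by less than $\epsilon$ from a linear combination of the $g_\zeta$. By compactness, the same combination works on all nearby slices. Finitely many such combinations can be joined by $Y$-invariant indicator functions, which lie in $\mathcal A$. We obtain an element of $\mathcal X$ within $\epsilon$ of $1_{\{\xi\cdot t>c\}}g_{\zeta^0}$ on all of $\Delta$.

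Letting $\epsilon\to0$, we find $1_{\{\xi\cdot t>c\}}\in\mathcal A$ for every $c$, and hence $\xi\cdot t\in\mathcal A$. Then $\xi\in Y\cap Y^\perp$, a contradiction.

(b) In general, any two distinct points $\zeta^0,\zeta^1$ of $V$ lie on an irreducible curve contained in $V$ (Ref. 16, Section 6). By (a), $(\xi\cdot t)g_{\zeta^0}\in\mathcal X$ when $\xi$ is the real or imaginary part of $\zeta^1-\zeta^0$. For each fixed $\zeta^0$, these vectors span $L(V)^\perp$. Therefore $\xi\cdot t\in\mathcal A$ for all $\xi\in L(V)^\perp$, that is, $Y\subset L(V)$. ∎

**Proof of Theorem 3.2.** Let $\mathfrak p_j$ be the prime ideal of $V(M_j)$. For large $d$, $\mathfrak p_j^d\mathcal P^r\subset M_j$. If $\zeta^j\in V(M_j)$ and $v\in L_j$, then $v\cdot(\zeta-\zeta^j)\in\mathfrak p_j$. Hence $M_j^\flat$ is a ridge module. As $M^\flat\subset M$, Lemma 4.3 gives $\overline{K(M)}\subset K(M^\flat)$.

For the reverse inclusion, approximation and (F1) reduce us to a smooth global solution $g$ of a single $M_j^\flat$. Write $L=L_j$. Let $\mathcal E$ be the space of smooth solutions on $L$ of the rows in $M_j\cap\mathcal P_L^r$. It is a finite-dimensional space of exponential polynomials.

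The restrictions to $L$ of the exponential polynomial solutions of $M_j$ span $\mathcal E$. Indeed, every linear functional on $\mathcal E$ has the form $\varphi\mapsto(m(\partial)\varphi)(0)$ with $m\in\mathcal P_L^r$. If it vanishes on all these restrictions, translation invariance shows that $m(\partial)$ annihilates all exponential polynomial solutions. Then $m\in M_j$ by (F3), and the functional vanishes on $\mathcal E$.

Choose such solutions $g_1,\dots,g_n$ whose restrictions form a basis of $\mathcal E$. For $t'\in L^\perp$, the functions $g_i(t'+\cdot)$ lie in $\mathcal E$. Their determinant is analytic in $t'$ and nonzero at the origin, so they form a basis for almost all $t'$. Since $g(t'+\cdot)\in\mathcal E$, Cramer's rule gives

$$g=\sum h_ig_i\quad\text{a.e.},$$

with $L$-invariant Borel functions $h_i$. By (F2) and Lemma 5.1, each $h_ig_i$ is a limit in measure of solutions of $M_j$, and hence of $M$. This proves (5).

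If $\overline{K(M)}=K(M)$, then (5) and (F3) give $M=M^\flat$. Together with Lemma 4.3, this proves (a).

The scalar equation in (6) defines an intersection of ridge modules. Its solution space is therefore proper and closed in measure in $L_1(G)$, so (6) excludes density.

Conversely, suppose that $\overline{K(M)}\ne L_1$. Then $M^\flat$ contains a nonzero row. Let $c\in\mathbb C^r$ be a nonzero coefficient of a monomial in this row. If $L_j=\{0\}$, then $M_j^\flat$ is generated by constant rows, so $c\in M_j$. For each remaining $j$, choose $0\ne v_j\in L_j$. The row $\prod_j(v_j\cdot(\zeta-\zeta^j))^d\,c$ lies in every $M_j$, which gives (6). ∎

**Proof of Theorem 3.3.** By Lemma 4.2, (iii) implies (i).

Assume (i), and take the origin in $G$. Let $\mu$ be a finite measure solution, let $\mu^\epsilon$ be its mollifications, and let $0<\lambda<1$. For small $\epsilon$, the functions $\mu^\epsilon(\lambda t)$ form a bounded family in $K(M)$. They converge a.e. to $\mu_{ac}(\lambda t)$, where $\mu_{ac}$ is the density of the absolutely continuous part. Thus $\mu_{ac}$ is a solution in $\lambda G$ for every $\lambda$. This is (ii).

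Assume (ii). We test it on progressing waves. Let $\xi\in E^\nu\setminus\{0\}$, and let $a(t)e^{\xi\cdot t}$ be a solution, where $a=\sum_{i=0}^na_i$ and $a_i$ is a homogeneous polynomial of degree $i$. For $m\in M$ and any distribution $h$ on the line,

$$m(\partial)\sum_ia_i(t)h^{(i)}(\xi\cdot t)=\sum_kq_k(t)h^{(k)}(\xi\cdot t), \tag{15}$$

with polynomials $q_k$ independent of $h$. For $h(\tau)=e^{\lambda\tau}$, $\lambda>0$, the sum on the left is $a(\lambda t)e^{\lambda\xi\cdot t}$, which is a solution by homogeneity. Hence all $q_k$ vanish.

Now choose $h$ so that $h^{(n)}$ is the Dirac mass at $c$. We obtain a measure solution with singular part $a_n(t)\delta(\xi\cdot t-c)$. By (ii), this part is a solution in $G$ for every $c$. Integrating in $c$, we see that $a_ne^{\xi\cdot t}$ and $(\xi\cdot t)a_ne^{\xi\cdot t}$ are solutions in $G$, and by analyticity everywhere. Induction on $n$ shows that $(\xi\cdot t)a(t)e^{\xi\cdot t}$ is a solution.

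Let $\partial_\xi m$ be the derivative of the polynomial $m$ in the direction $\xi$. Since

$$m(\partial)((\xi\cdot t)g)=(\xi\cdot t)\,m(\partial)g+(\partial_\xi m)(\partial)g,$$

fact (F3) yields the following:

$$\text{for each } m\in M,\quad \phi\,\partial_\xi m\in M\ \text{ for some }\phi\text{ with }\phi(\xi)\ne0. \tag{16}$$

Take an irredundant primary decomposition $M=\bigcap M_j$. Its primes $\mathfrak p_j$ are homogeneous. Fix $j$, write $\mathfrak p=\mathfrak p_j$, let $Z$ be the span of the real points of $V(M_j)$, and put

$$M'=\{m\mid\phi m\in M\text{ for some }\phi\notin\mathfrak p\}.$$

Then $M\subset M'\subset M_j$. For real $\xi\in V(M_j)$, relation (16) gives $\partial_\xi M\subset M'$. The Leibniz rule then gives $\partial_\xi M'\subset M'$. By Taylor's formula, $M'$ is invariant under translation of $\zeta$ by elements of $Z$. These translations permute the associated primes of $\mathcal P^r/M'$, which are the $\mathfrak p_i$ contained in $\mathfrak p$. They therefore fix the largest one, $\mathfrak p$.

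For large $d$, put $M_j'=M'+\mathfrak p^d\mathcal P^r$. Then $M\subset M_j'\subset M_j$, so $M=\bigcap M_j'$. The module $M_j'$ is invariant under translations by $Z$, hence under differentiation along $Z$. Expand one of its rows in monomials of the $Z$-coordinates. By Taylor's formula, each coefficient is a combination of such derivatives with polynomial factors, and so lies in $M_j'$. Thus $M_j'$ acts along $L=Z^\perp$.

For the same reason, $\mathfrak p$ is generated by homogeneous elements of $\mathcal P_L$. They have no common zero in $L\setminus\{0\}$, since the real zeros of $\mathfrak p$ lie in $Z$. Let $\phi_i$ be powers of these generators having a common degree, and let $\bar\phi_i$ have the conjugate coefficients. Then $(\sum\bar\phi_i\phi_i)^d$ is a homogeneous element of $\mathfrak p^d\cap\mathcal P_L$ without zeros in $L\setminus\{0\}$. Hence $M_j'$ is elliptic along $L$, and (iii) holds. ∎

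## 6. Examples

**Example 6.1.** Let $r=1$ and $W=P(-\partial)C_0^\infty(G)$, with $P$ real and nonconstant. Theorem 3.2 leaves only two possibilities. If $P$ is a constant multiple of a product of factors $v\cdot\zeta-\lambda$ with $v$ real, then $\overline K=K$. Otherwise, every measurable function on $G$ is an a.e. limit of solutions of $P(\partial)g=0$.

Thus (UC) holds for $\partial_1^2-\partial_2^2$. It fails, with arbitrary residual, for $\partial_1^2-\partial_2^2+1$, for the heat operator, for the Laplacian with $\nu\ge2$, and for the wave operator in two or more space variables.

For homogeneous $P$, Theorem 3.3 and its proof show that (UE) holds exactly when each irreducible factor of $P$ is an elliptic operator on some subspace. The Laplacian with $\nu\ge2$ therefore has (UE) without (UC). The wave operator in two or more space variables has neither.

**Example 6.2.** Let $\nu\ge2$, and let $W$ consist of the gradients $\nabla\varphi$, so that (2) is the usual weak form of $\operatorname{div}(A(t,x)\nabla x)=\operatorname{div}f$. Here $M=\mathcal P\zeta$ contains no nonzero polynomial multiple of a constant row, and so $\overline K=L_1$. This case also follows from Ref. 7. The freedom which Example 4.5 of Ref. 1 gives to the coefficients of the first-order equation therefore cannot be given to those of the second-order equation.

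Theorem 3.2 also applies when there are no compactly supported solutions. Consider Maxwell's equations in vacuum, with $\nu=4$, $r=6$. No product of linear factors vanishes on an open part of the light cone. A relation (6) would thus force $c$ to annihilate all plane wave amplitudes $(e,n\times e)$, $|n|=1$, $e\perp n$. These amplitudes span $\mathbb C^6$. Hence every measurable field on $G$ is an a.e. limit of solutions of Maxwell's equations.

**Example 6.3.** Closedness in Theorem 3.2(a) cannot in general be derived from identities among finitely many values of a solution. Let $\nu=r=2$, let $\lambda$ be a real transcendental number, and put

$$a_1=(1,0),\qquad a_2=(0,1),\qquad a_3=(1,1),\qquad a_4=(1,\lambda).$$

Let $M_j$ be the ridge module generated by the rows $a_j^\perp$ and $(a_j^\perp\cdot\zeta)a_j$, and let $M=\bigcap M_j$. By (F1), the smooth solutions are the fields $\sum h_j(a_j\cdot t)a_j$. All solutions have zero curl, and $\overline{K(M)}=K(M)$.

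With $(c_1,c_2,c_3,c_4)=(\lambda-1,\ \lambda-\lambda^2,\ -\lambda,\ 1)$, we have $\sum c_j\,a_j\otimes a_j=0$. Since $\lambda$ is transcendental, the field of real numbers has a derivation $\mathfrak d$ with $\mathfrak d\lambda=1$. Writing $\mathfrak dt=(\mathfrak dt_1,\mathfrak dt_2)$, we find

$$\sum_jc_j\,\mathfrak d(a_j\cdot t)\,a_j=\sum_jc_j\,(a_j\cdot\mathfrak dt)\,a_j+t_2a_4=t_2a_4.$$

Interpolate the functions $c_j\mathfrak d$ by polynomials at finitely many points. It follows that the field $t_2a_4$ agrees with a polynomial solution on any given finite set. Its curl, however, is $-1$. By Theorem 3.2, it is not a limit in measure of solutions.
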